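# AC Optimal Power Flow: treewidth lower bounds for relaxations that match the Semidefinite one

Claude

*Autonomous unpublished manuscript*

**Abstract**

On a network of treewidth $\omega$, the clique decomposition expresses the Semidefinite relaxation of the AC Optimal Power Flow problem with matrix blocks of order $O(\omega)$. It also approximates this relaxation to accuracy $\epsilon$ with $\epsilon^{-O(\omega)}$ linear cuts. We prove nearly matching lower bounds for all extended formulations that are valid on an open set of voltages and accurate for every objective. On every three-phase network, such a formulation needs a block of order $\Omega(\omega/\mathrm{polylog}\,\omega)$ to be as tight as the Semidefinite relaxation. For $\omega$ above a constant and $\epsilon\to0$, Linear and Second-Order Cone formulations need size $\epsilon^{-\Omega(\omega/\mathrm{polylog}\,\omega)}$. For single-phase networks, the same bounds hold on bounded-degree expanders, and they hold without the logarithmic loss on planar networks. For arbitrary single-phase networks, we obtain them with $\omega^{1/10}$ in place of $\omega/\mathrm{polylog}\,\omega$.

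**Keywords** ACOPF, Semidefinite Programming, Extended formulations, Treewidth.

## 1 Introduction

### 1.1 Motivation and related works

Global solvers for the Alternating-Current Optimal Power Flow (ACOPF) problem depend on convex relaxations, among which the Semidefinite Programming (SDP) relaxation is the usual reference. Its cost is set by the treewidth $\omega$ of the network, because its clique-based form has blocks of order $\omega+1$ [16, 20].

Oustry [26] strengthens this relaxation and then replaces its blocks by linear cuts, in order to use a Mixed-Integer Linear Programming (MILP) solver. Given an optimal dual solution, one cut per block reproduces the bound [26, Prop. 6]. These cuts are tied to one objective and one domain, however. To be accurate in all directions, the same approach takes about $\epsilon^{-\omega}$ cuts per clique.

Most entries of a large clique are fill-in, and do not appear in the power flow equations. One may therefore hope that other auxiliary variables would give the strength of the SDP relaxation at a much lower price. On radial networks, for instance, they reduce the number of cuts per line to $O(\log(1/\epsilon))$ [3]. Four lines of work bear on this question.

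- **Cheaper substitutes.** Linear Programming (LP) and Second-Order Cone Programming (SOCP) models recover much of the SDP bound in practice [23]. Minors of order three match it on the benchmarks of [18].
- **Lower bounds for dense cones.** A semidefinite cone cannot be represented with smaller blocks [2, 14]. As its order grows, it is also hard to approximate to constant accuracy [15, 28].
- **Rank parameters of graphs.** The parameters of [10, 24] relate sparse semidefinite constraints to treewidth, and can be used to find dense cones inside sparse ones. By a dimension count, a network with $O(n)$ lines only contains dense cones of order $O(\sqrt n)$. Its treewidth, in contrast, may be of order $n$.
- **Treewidth and extended formulations.** Bounded treewidth gives approximate LP formulations of the ACOPF problem [4], and several works bound from below the size of formulations for sparse problems [1, 13, 17]. Those lower bounds concern convex hulls of nonconvex problems, whereas we consider the convex relaxation itself.

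### 1.2 Contributions and organization of the paper

We consider formulations with arbitrary auxiliary variables. We require that they be valid on an open set of voltages and that they enforce the SDP constraint up to $\epsilon$ (Definition 1).

- For every three-phase network, we show that the clique decomposition is optimal up to a factor $\mathrm{polylog}\,\omega$. This holds for the order of the blocks of an exact formulation. When $\omega$ exceeds a constant, it also holds for the exponent of $1/\epsilon$ in the size of an LP or SOCP approximation.
- For single-phase networks, we prove the same on bounded-degree expanders, with a loss of $O(\log^2 n)$. On planar networks the loss is a constant factor. On arbitrary single-phase networks our bound is of order $\omega^{1/10}$ only.
- To pass the $\sqrt n$ limit of dense cones, we introduce a different obstruction. It is a sparse quadratic form that coincides, on a subspace, with the square of a linear form that cannot be read from few coordinates.

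Section 2 states the main theorem. Section 3 gathers two tools, and Section 4 proves the lower bound from the obstruction. Section 5 finds the obstruction in the networks listed above.

### 1.3 Mathematical notation

We write $\mathbb D$ for the closed unit disc of $\mathbb C$, $x\cdot p=\sum_b x_bp_b$, and $x\circ p=(x_bp_b)_b$. The all-ones vector is $\mathbf 1$, and $K_h$ is the complete graph on $h$ vertices.

Let $\mathcal H$ be a graph and $X$ a Hermitian matrix indexed by its vertices. Then $[X]_{\mathcal H}$ is the partial matrix formed by the diagonal entries and the entries on edges. A Hermitian matrix $M$ is *supported on* $\mathcal H$ if its other entries vanish. In that case $\langle M,W\rangle$ is defined for partial matrices $W$.

The graph $\mathcal H^{(j)}$ is obtained by replacing each vertex of $\mathcal H$ by a clique on $j$ vertices, and each edge by all $j^2$ edges between the two cliques.

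The letters $c,C$ denote positive constants that may change from line to line. They never depend on $\epsilon$ or on the formulation.

## 2 Relaxations of the voltage constraints

### 2.1 The SDP relaxation and its approximations

Let $\mathcal N$ be a connected network with $n$ buses and treewidth $\omega$. The power flows are linear functions of $W=[VV^{\mathsf H}]_{\mathcal H}$, where $V$ is the vector of complex voltages. Here $\mathcal H=\mathcal N$ in the single-phase model [26], and $\mathcal H=\mathcal N^{(3)}$ in the three-phase model with coupled phases [11]. Define

$$\mathcal K_\epsilon(\mathcal H)=\{[X]_{\mathcal H}: X+\epsilon I\succeq0\}.$$

The SDP relaxation replaces the condition $W=[VV^{\mathsf H}]_{\mathcal H}$ by $W\in\mathcal K_0(\mathcal H)$.

Let $\mathcal V$ be a bounded set of voltage vectors with nonempty interior. An example is the set defined by strictly feasible magnitude, angle and thermal limits.

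▶ **Definition 1.** *A formulation of type $(k,r,q)$ is a system in $W$, in any number of continuous auxiliary variables, and in $q$ binary variables. It consists of any number of linear equations and of $r$ Hermitian linear matrix inequalities of order at most $k$. Its size is $2^q(r+1)$. It is an $\epsilon$-relaxation for $(\mathcal H,\mathcal V)$ if its projection $\mathcal C$ on the variables $W$ satisfies*

$$\{[VV^{\mathsf H}]_{\mathcal H}:V\in\mathcal V\}\subset\mathcal C\subset\mathcal K_\epsilon(\mathcal H).$$

LP and MILP models have $k=1$. SOCP models can be written with $k=2$ and with $r$ at most the total dimension of their cones. The voltage constraints of the conic relaxation of [26] form a $0$-relaxation.

The parameter $\epsilon$ controls the loss in the bound. If the SDP bound is certified by a dual matrix $M\succeq0$, then replacing $\mathcal K_0(\mathcal H)$ by $\mathcal C$ lowers it by at most $\epsilon\operatorname{tr}M$.

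### 2.2 Upper and lower bounds

We first recall what the cliques provide.

▶ **Proposition 2.** *Suppose that $\mathcal H$ has $N$ vertices and treewidth $\tau$. There is a $0$-relaxation of type $(\tau+1,N,0)$. For $0<\epsilon\le1$, there is an LP $\epsilon$-relaxation of size $O(\epsilon^{-\tau})$.*

**Proof.** The first statement follows from the completion theorem [20], applied to a tree decomposition with at most $N$ bags.

For the second, bound the entries of each clique matrix $Z$ by a constant, which is valid since $\mathcal V$ is bounded. Impose $h^{\mathsf H}Zh\ge0$ for all $h$ in an $\eta$-net of the unit vectors modulo phase. This takes $O(\eta^{-2\tau})$ inequalities. Choosing $h$ near an eigenvector of $\lambda_{\min}(Z)$ gives $0\le\lambda_{\min}(Z)+C\eta^2$. Take $\eta=c\sqrt\epsilon$ and apply [20] to the matrices $Z+\epsilon I$. ◀

The treewidth of $\mathcal N^{(3)}$ is at most $3\omega+2$, so $\tau=O(\omega)$ in both models.

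A graph has *edge expansion* $\alpha$ if at least $\alpha|A|$ edges leave every set $A$ containing at most half of the vertices.

▶ **Theorem 3.** *Let $\omega\ge2$, and let $\mathcal H$ and $D$ be given by one of the following rows.*

| | Network $\mathcal N$ | $\mathcal H$ | $D$ |
|---|---|---|---|
| (a) | three-phase, arbitrary | $\mathcal N^{(3)}$ | $c_0\,\omega/\log^{C_0}\omega$ |
| (b) | single-phase, degree at most $\Delta$, edge expansion $\alpha>0$ | $\mathcal N$ | $c_{\alpha,\Delta}\,n/\log^2n$ |
| (c) | single-phase, no $K_h$ minor (e.g. planar) | $\mathcal N$ | $c_h\,\omega$ |
| (d) | single-phase, arbitrary | $\mathcal N$ | $c_0\,\omega^{1/10}$ |

*The positive constants $c_0,C_0$ are absolute, and the others depend only on their subscripts. For every $k\ge1$ and every bounded $\mathcal V$ with nonempty interior, there is $\gamma=\gamma(\mathcal H,\mathcal V,k)>0$ with the following property. For $0<\epsilon\le1$, every $\epsilon$-relaxation for $(\mathcal H,\mathcal V)$ of type $(k,r,q)$ satisfies*

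$$2^q(r+1)\ \ge\ \gamma\,(1/\epsilon)^{\frac18\left(\frac{D}{k+2}-2\right)}.\tag{1}$$

▶ **Corollary 4.** *In the setting of Theorem 3:*

1. *Every $0$-relaxation has a block of order at least $D/2-2$, whatever its number of blocks and of binary variables.*
2. *Every LP or SOCP $\epsilon$-relaxation has size at least $\gamma\,\epsilon^{-(D-8)/32}$.*
3. *As $\epsilon\to0$, MILP $\epsilon$-relaxations with $\epsilon^{-o(1)}$ inequalities have at least $\left(\frac{D-8}{32}-o(1)\right)\log_2\frac1\epsilon$ binary variables.*

**Proof.** A $0$-relaxation is an $\epsilon$-relaxation for all $\epsilon>0$, so the exponent in (1) cannot be positive. The other two statements are (1) with $k=2$. ◀

The first statement applies in particular to every semidefinite lift of the cone $\mathcal K_0(\mathcal H)$. It therefore concerns sparse SDP in general.

## 3 Factorizations and reductions

### 3.1 From a formulation to a sum of squares

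A *kernel of rank $k$* is a function $g(u,v)=a(u)\cdot b(v)$, where $a$ and $b$ are Borel maps to $\mathbb C^k$. The next lemma is a version of the factorization theorem of [19].

▶ **Lemma 5.** *Let $\mathcal C$ be the projection of a formulation of type $(k,r,q)$. Let $W(u)$ be a semialgebraic family of points of $\mathcal C$, and $F_v$ a semialgebraic family of affine functions that are nonnegative on $\mathcal C$. Then*

$$F_v(W(u))=\sum_i|g_i(u,v)|^2$$

*for at most $k^22^q(r+1)$ kernels $g_i$ of rank $k$.*

**Proof.** Suppose first that $q=0$. Let $\mathcal P$ be the feasible set in the space of all variables, with constraints $\mathcal A_i\succeq0$. Restrict the variables to the affine hull of $\mathcal P$, and compress each $\mathcal A_i$ to its range at a relative interior point of $\mathcal P$. This gives a strictly feasible description of $\mathcal P$.

By conic duality, there are $\lambda(v)\ge0$ and $B_i(v)\succeq0$ such that $F_v=\lambda(v)+\sum_i\langle\mathcal A_i,B_i(v)\rangle$ on $\mathcal P$. Evaluate this identity at a point of $\mathcal P$ above $W(u)$, and call $A_i(u)$ the value of $\mathcal A_i$ there. All these choices can be made semialgebraic, hence Borel. Each term

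$$\langle A_i(u),B_i(v)\rangle=\|A_i(u)^{1/2}B_i(v)^{1/2}\|_F^2$$

is a sum of at most $k^2$ squared moduli of kernels of rank $k$. The term $\lambda(v)$ is one more.

If $q>0$, partition the parameters $u$ according to the first value of the binary vector that is feasible with $W(u)$. Apply the argument on each part, and extend the factors $a(u)$ by zero. ◀

### 3.2 Passing from one graph to another

▶ **Lemma 6.** *Let $\mathcal H,\mathcal F$ be graphs. Let $T$ be an injective linear map from voltage vectors on $\mathcal F$ to voltage vectors on $\mathcal H$, such that*

1. *the range of $T$ is the kernel of a matrix $M_0\succeq0$ supported on $\mathcal H$;*
2. *some linear map $\Lambda$ satisfies $\Lambda([TXT^{\mathsf H}]_{\mathcal H})=[X]_{\mathcal F}$ for every Hermitian $X$.*

*For $\epsilon\le1$, an $\epsilon$-relaxation for $(\mathcal H,\mathcal V)$ of type $(k,r,q)$ then yields a $C\sqrt\epsilon$-relaxation for $(\mathcal F,T^{-1}\mathcal V)$ of type $(k,r+1,q)$.*

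**Proof.** Let $\varrho=\sup_{V\in\mathcal V}\|V\|^2$, and put

$$\mathcal C'=\{\Lambda(W):W\in\mathcal C,\ \langle M_0,W\rangle=0,\ \operatorname{tr}W\le\varrho\}.$$

This set contains $[UU^{\mathsf H}]_{\mathcal F}$ whenever $TU\in\mathcal V$.

Take $W$ as in the definition of $\mathcal C'$, and $Z\succeq0$ with $[Z-\epsilon I]_{\mathcal H}=W$. Let $\Pi$ be the orthogonal projector on the range of $T$. We have $M_0\succeq c(I-\Pi)$ and $\langle M_0,Z\rangle=\epsilon\operatorname{tr}M_0$. Hence $\|(I-\Pi)Z^{1/2}\|_F^2\le C\epsilon$.

Since $\operatorname{tr}Z\le C$, it follows that $\|Z-\Pi Z\Pi\|_F\le C\sqrt\epsilon$. Write $\Pi Z\Pi=TXT^{\mathsf H}$ with $X\succeq0$. Then $\Lambda(W)$ is within $C\sqrt\epsilon$ of $[X]_{\mathcal F}$, so it belongs to $\mathcal K_{C\sqrt\epsilon}(\mathcal F)$. ◀

The second part of the next proposition uses the triangular grids of Colin de Verdière [10].

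▶ **Proposition 7.** *Let $\mathcal H$ be connected. Suppose that either (i) $\mathcal F$ is a minor of $\mathcal H$, or (ii) $\mathcal F=K_h$ and the $2h\times2h$ grid is a minor of $\mathcal H$. There is a bounded neighborhood $\mathcal V'$ of $\mathbf 1$ such that, for small $\epsilon$, every $\epsilon$-relaxation for $(\mathcal H,\mathcal V)$ of type $(k,r,q)$ yields a $C\epsilon^{1/4}$-relaxation for $(\mathcal F,\mathcal V')$ of type $(k,r+2,q)$.*

**Proof.** (i) Choose an interior point $V^0$ of $\mathcal V$ with no zero entry. Since $\mathcal H$ is connected, we may assume that the branch sets of the minor partition its vertices. Set $(TU)_b=V^0_bU_j$ when $b$ lies in the branch set of $j$.

Let $M_0$ be the matrix of $\sum|V_a/V_a^0-V_b/V_b^0|^2$, where the sum runs over the edges inside branch sets. Both conditions of Lemma 6 hold, and $T\mathbf 1=V^0$.

(ii) Let $\mathcal D_h$ have the vertices $(i,j)$ with $1\le i\le j\le h$. Its edges are the sides of the triangles $\{(i,j),(i,j-1),(i+1,j)\}$ for $i<j$. This graph is a minor of the grid: represent $(i,j)$ by columns $2j-i$ and $2j-i+1$ of row $i$. The argument of (i) thus gives a $C\sqrt\epsilon$-relaxation on $\mathcal D_h$.

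Define $V=TU$ by $V_{(i,i)}=U_i$ and $2V_{(i,j)}=V_{(i,j-1)}+V_{(i+1,j)}$. The sum of the squared residuals of the latter equations provides $M_0$, and $T\mathbf 1=\mathbf 1$.

Each $V_{(i,j)}$ is a combination of $U_i,\dots,U_j$ with positive coefficients. Consider the entry of $TXT^{\mathsf H}$ on the edge from $(i,j-1)$ to $(i+1,j)$. It is a positive multiple of $X_{ij}$, plus a combination of entries $X_{ab}$ with $|a-b|<j-i$. The entries $X_{ii}$ appear on the diagonal. By induction on $j-i$, the partial matrix determines $X$ linearly. A second application of Lemma 6 concludes the proof. ◀

## 4 A lower bound from hidden squares

### 4.1 Hidden squares

▶ **Definition 8.** *A graph $\mathcal F$ on $N$ vertices has a hidden square of distance $d\ge2$ if there are Hermitian matrices $Q_0\succeq0$ and $Q_1$, both supported on $\mathcal F$, and a linear form $\ell$ on $\mathcal S=\ker Q_0$, such that*

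1. *$\psi^{\mathsf H}Q_1\psi=|\ell(\psi)|^2$ for all $\psi\in\mathcal S$;*
2. *for every set $J$ of fewer than $d$ vertices, some $e_J\in\mathcal S$ vanishes on $J$ and satisfies $\ell(e_J)=1$.*

Thus $|\ell|^2$ is a sum of terms that each involve one vertex or one edge. Yet no $d-1$ coordinates determine $\ell$. The rest of this section proves the following result.

▶ **Theorem 9.** *Let $\mathcal F$ have a hidden square of distance $d$, and let $\mathcal V'$ be a bounded neighborhood of $\mathbf 1$. For small $\epsilon$, every $\epsilon$-relaxation for $(\mathcal F^{(4)},\mathcal V')$ of type $(k,r,q)$ satisfies*

$$2^q(r+1)\ge c\,(1/\epsilon)^{\frac12\left(\frac d{k+2}-2\right)}.$$

The proof compares two probability distributions on pairs formed by a voltage vector and a valid inequality. The slack is much smaller under the first than under the second. We show that a single block can account for only a tiny part of this difference. The scheme follows corruption arguments in communication complexity [27], and Fourier smoothing of inner products has a precedent in [21].

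### 4.2 A family of distributions

Fix $e\in\mathcal S$ with $\ell(e)=1$. Let $\mathcal Z=\mathcal S\cap\ker\ell$, and fix a smooth, compactly supported probability density $w$ on $\mathcal Z$. For $u=(x,x',y)$ and $v=(p,p',z)$ in $(\mathbb C^N)^3$, define

$$\Psi(u,v)=y-z-x\circ p-x'\circ p'\in\mathbb C^N.$$

For $t\in[0,1]$, let $\mathbb E_t$ be the expectation under the following distribution. Draw $x,x',p,p',z$ uniformly in $\mathbb D^N$, and draw $\zeta,\zeta'$ with density $w$, all independently. Then set

$$y=z+x\circ p+x'\circ p'+te+\zeta-\zeta'.$$

Under this distribution,

$$\Psi(u,v)\in\mathcal S\qquad\text{and}\qquad\ell(\Psi(u,v))=t.\tag{2}$$

For a constant $R$ independent of $t$, the pair $(u,v)$ lies in $\mathcal U\times\mathcal Y$, where $\mathcal U=\mathbb D^{2N}\times(R\mathbb D)^N$ and $\mathcal Y=\mathbb D^{3N}$.

### 4.3 A shift inequality

We begin in one dimension. Write $\|f\|_{H^d}=\|f\|_2+\|f^{(d)}\|_2$.

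▶ **Lemma 10.** *For nonnegative $f,h\in H^d(\mathbb R)$ and $0<t\le1$,*

$$\int f(\sigma+t)h(\sigma)\,\mathrm d\sigma\le C\int fh+Ct^d\|f\|_{H^d}\|h\|_{H^d},$$

*where $C$ depends only on $d$.*

**Proof.** For $j\in\mathbb Z$, let $I_j=[jt,(j+1)t]$, and let $\|\cdot\|_{(j)}$ be the $L^2$ norm on $I_j\cup I_{j+1}$. Polynomials $P_1,P_2$ of degree less than $d$ satisfy

$$\|P_1\|_{(j)}\|P_2\|_{(j)}\le C\int_{I_j}|P_1P_2|.\tag{3}$$

Indeed, an affine change of variable reduces (3) to $t=1$ and $j=0$. The integral is then continuous and positive on the product of the two unit spheres, which is compact.

Take for $P_1,P_2$ the Taylor polynomials of $f,h$ at $jt$. Then $\|f-P_1\|_{(j)}\le Ct^d\|f^{(d)}\|_{(j)}$, and likewise for $h$. Replacing $P_1,P_2$ by $f,h$ therefore changes each side of (3) by at most $C\rho_j$, where

$$\rho_j=t^d\big(\|f\|_{(j)}+\|f^{(d)}\|_{(j)}\big)\big(\|h\|_{(j)}+\|h^{(d)}\|_{(j)}\big).$$

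As $fh\ge0$, we obtain

$$\int_{I_j}f(\sigma+t)h(\sigma)\,\mathrm d\sigma\le\|f\|_{(j)}\|h\|_{(j)}\le C\int_{I_j}fh+C\rho_j.$$

Sum over $j$ and apply the Cauchy–Schwarz inequality to $\sum_j\rho_j$. ◀

▶ **Proposition 11.** *For bounded Borel functions $a\ge0$ on $\mathcal U$ and $b\ge0$ on $\mathcal Y$, and for $0<t\le1$,*

$$\mathbb E_t[a(u)b(v)]\le C\,\mathbb E_0[a(u)b(v)]+Ct^d\|a\|_2\|b\|_2.$$

*The constant does not depend on $a$, $b$ or $t$.*

**Proof.** Extend $a$ and $b$ by zero. For $x',p\in\mathbb D^N$ and $s\in\mathbb C^N$, put

$$\begin{aligned}
\alpha(x',p,s)&=\iint a(x,x',\,s+x\circ p+\zeta)\,w(\zeta)\,\mathrm dx\,\mathrm d\zeta,\\
\beta(x',p,s)&=\iint b(p,p',\,s-x'\circ p'+\zeta')\,w(\zeta')\,\mathrm dp'\,\mathrm d\zeta'.
\end{aligned}$$

The change of variable $s=z+x'\circ p'-\zeta'$ gives

$$\mathbb E_t[a(u)b(v)]=\pi^{-5N}\int\alpha(x',p,s+te)\,\beta(x',p,s)\,\mathrm ds\,\mathrm dx'\,\mathrm dp.\tag{4}$$

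Let $\partial_e$ be the derivative in $s$ along the real direction $e$. We claim that

$$\|\alpha\|_2+\|\partial_e^d\alpha\|_2\le C\|a\|_2,\qquad\|\beta\|_2+\|\partial_e^d\beta\|_2\le C\|b\|_2.\tag{5}$$

The two proofs are identical up to signs, so we treat $\alpha$.

Denote by a hat the Fourier transform in the last variable, with kernel $\exp(-2\pi\mathbf i\operatorname{Re}(\xi\cdot s))$. Then

$$\hat\alpha(x',p,\xi)=\mu(\xi)\int_{\mathbb D^N}\hat a(x,x',\xi)\exp\Big(2\pi\mathbf i\operatorname{Re}\sum_j\xi_jx_jp_j\Big)\mathrm dx,$$

where $\mu(\xi)=\int w(\zeta)\exp(2\pi\mathbf i\operatorname{Re}(\xi\cdot\zeta))\,\mathrm d\zeta$. Let $|\xi|_{\mathcal Z}$ be the norm of the linear form $\zeta\mapsto\xi\cdot\zeta$ on $\mathcal Z$. Since $w$ is smooth and compactly supported, $|\mu(\xi)|\le C(1+|\xi|_{\mathcal Z})^{-d}$.

The integral in $x$ is a tensor product of $N$ operators on $L^2(\mathbb D)$. The $j$-th has norm at most $\pi$, because its kernel has modulus one. Its norm is also at most $1/|\xi_j|$, by Plancherel's identity and the substitution $p_j\mapsto\xi_jp_j$. Therefore

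$$\|\hat\alpha(x',\cdot,\xi)\|_2\le\frac{C\,\|\hat a(\cdot,x',\xi)\|_2}{(1+|\xi|_{\mathcal Z})^{d}\prod_j(1+|\xi_j|)}.\tag{6}$$

We now use the distance. Let $J$ index the $d-1$ coordinates of $\xi$ with largest modulus, and let $\xi^*$ be the $d$-th largest modulus. The vector $e_J$ vanishes on $J$, and $e-e_J\in\mathcal Z$. There are finitely many sets $J$, so

$$|\xi\cdot e|\le|\xi\cdot e_J|+|\xi\cdot(e-e_J)|\le C(\xi^*+|\xi|_{\mathcal Z}).$$

Moreover $\prod_j(1+|\xi_j|)\ge(1+\xi^*)^d$. The denominator in (6) is thus at least $c(1+|\xi\cdot e|^d)$. Squaring (6), integrating over $x'$ and $\xi$, and using Plancherel's identity proves (5).

By (5), for almost every $(x',p)$, the restrictions of $\alpha$ and $\beta$ to almost every real line parallel to $e$ belong to $H^d(\mathbb R)$. They are nonnegative. Apply Lemma 10 on each such line, and integrate over the lines and over $(x',p)$. The result follows from (4), (5) and the Cauchy–Schwarz inequality. ◀

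We pass to kernels of rank $k$ by rescaling and rounding their factors, as in [5].

▶ **Proposition 12.** *Let $g$ be a kernel of rank $k$ with $|g|\le G$ on $\mathcal U\times\mathcal Y$. For $0<t\le1$,*

$$\mathbb E_t|g|^2\le C\,\mathbb E_0|g|^2+CG^2\,t^{2d/(k+2)}.$$

**Proof.** The functions $g(u,\cdot)$ form a bounded subset of a space of dimension at most $k$. Choose among them a basis of their span whose determinant is, in modulus, at least half of the supremum. By Cramer's rule, we get $g=a(u)\cdot b(v)$ with $\|a(u)\|_\infty\le2$ and $\|b(v)\|_\infty\le G$. The new map $a$ is a linear image of the old one, so it is Borel.

Let $0<\theta\le1$. Partition $(2\mathbb D)^k$ into at most $C\theta^{-2k}$ Borel cells of diameter at most $\theta$. Let $a_\nu$ be a point of the $\nu$-th cell, and $A_\nu\subset\mathcal U$ the preimage of that cell under $a$. Set $\tilde g(u,v)=a_\nu\cdot b(v)$ for $u\in A_\nu$. Then $|g-\tilde g|\le CG\theta$ and

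$$|\tilde g(u,v)|^2=\sum_\nu 1_{A_\nu}(u)\,|a_\nu\cdot b(v)|^2.$$

Apply Proposition 11 to each term. The sets $A_\nu$ are disjoint, so $\sum_\nu\|1_{A_\nu}\|_2\le C\theta^{-k}$. This gives

$$\mathbb E_t|\tilde g|^2\le C\,\mathbb E_0|\tilde g|^2+CG^2t^d\theta^{-k}.$$

Each of $|g|^2$ and $|\tilde g|^2$ is at most twice the other plus $CG^2\theta^2$. It remains to take $\theta=t^{d/(k+2)}$. ◀

### 4.4 Proof of Theorem 9

We associate a voltage vector with each $u$ and a valid inequality with each $v$.

Write $V_{j1},\dots,V_{j4}$ for the voltages at the four copies of a vertex $j$ of $\mathcal F$. For $u\in\mathcal U$, define $V(u)$ by

$$(V_{j1},V_{j2},V_{j3},V_{j4})=(1,\ 1+\eta x_j,\ 1+\eta x'_j,\ 1+\eta y_j).$$

The constant $\eta>0$ is small enough that $V(u)\in\mathcal V'$ for all $u$. For $v\in\mathcal Y$, define a linear map $L(v):\mathbb C^{4N}\to\mathbb C^N$ by

$$(L(v)V)_j=\frac{(V_{j4}-V_{j1})-p_j(V_{j2}-V_{j1})-p'_j(V_{j3}-V_{j1})}{\eta}-z_jV_{j1}.$$

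Then $L(v)V(u)=\Psi(u,v)$.

Let $\delta=\sqrt\epsilon$. For $\psi\in\mathbb C^N$, let $\psi_\perp$ be its component orthogonal to $\mathcal S$. The form $Q_1$ is nonnegative on $\mathcal S$, so $\psi^{\mathsf H}Q_1\psi\ge-C\|\psi\|\|\psi_\perp\|$. We also have $\psi^{\mathsf H}Q_0\psi\ge c\|\psi_\perp\|^2$. Hence, for a suitable constant $C_1$,

$$Q=Q_1+\delta^{-1}Q_0+C_1\delta I\succeq0.$$

The matrix $M(v)=L(v)^{\mathsf H}QL(v)$ is positive semidefinite and supported on $\mathcal F^{(4)}$. Its trace is at most $C/\delta$. The affine function

$$F_v(W)=\langle M(v),W\rangle+\epsilon\operatorname{tr}M(v)$$

is nonnegative on $\mathcal K_\epsilon(\mathcal F^{(4)})$, and therefore on the relaxation. Its value at $[V(u)V(u)^{\mathsf H}]_{\mathcal F^{(4)}}$ is

$$F(u,v)=\Psi(u,v)^{\mathsf H}Q\,\Psi(u,v)+\epsilon\operatorname{tr}M(v).$$

By (2), Definition 8 and the boundedness of $\Psi$,

$$\mathbb E_tF\ge t^2,\qquad\mathbb E_0F\le C\delta,\qquad F\le C/\delta\ \text{ on }\mathcal U\times\mathcal Y.$$

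Let $S=2^q(r+1)$. Lemma 5 writes $F$ as a sum of at most $k^2S$ terms $|g_i|^2$, each of which is at most $C/\delta$. Summing Proposition 12 over these terms yields

$$t^2\le C_2\delta+CS\,\delta^{-1}t^{2d/(k+2)}\qquad\text{for all }t\in(0,1].$$

For small $\epsilon$ we may take $t^2=2C_2\delta$. This gives $S\ge c\,\delta^{\,2-d/(k+2)}$, which is the claim. ◀

## 5 Hidden squares in power networks

### 5.1 Two constructions

The graph $K_d$ has a hidden square of distance $d$: take $Q_0=0$, $Q_1=\mathbf 1\mathbf 1^{\mathsf H}$ and $\ell(\psi)=\sum_j\psi_j$. It uses about $d^2$ edges. A nearly linear number suffices, because the squared modulus of a polynomial on the unit circle can be interpolated from few samples. This fact is used for other purposes in [25].

▶ **Proposition 13.** *For every power of two $d\ge2$, some graph with $O(d\log d)$ vertices and edges has a hidden square of distance $d$.*

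**Proof.** Let $\rho=\exp(\pi\mathbf i/d)$. Consider the fast Fourier transform circuit that maps the $2d$ coefficients of a polynomial $P$ to the values $P(\rho^j)$, $0\le j<2d$. It has $O(d\log d)$ nodes, and each node other than an input is a linear combination of two earlier nodes.

Let $\mathcal F$ have these nodes as vertices, with a triangle on the three nodes of each such relation. Let $Q_0$ be the sum of the squared residuals of the relations, plus the squared moduli of the inputs of degree at least $d$. Then $\mathcal S=\ker Q_0$ is identified with the $d$-dimensional space of polynomials of degree less than $d$.

For each set $J$ of fewer than $d$ nodes, choose a nonzero $P_J\in\mathcal S$ whose values at the nodes of $J$ vanish. These polynomials have finitely many roots in total. Fix $\lambda$ on the unit circle that is not one of these roots, and put $\ell(P)=P(\lambda)$. The second condition of Definition 8 holds with $e_J=P_J/P_J(\lambda)$.

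For $P\in\mathcal S$, the function $|P|^2$ on the unit circle is a trigonometric polynomial with frequencies $|m|<d$. These frequencies are distinct modulo $2d$. Discrete Fourier inversion therefore gives

$$|P(\lambda)|^2=\sum_{j=0}^{2d-1}\nu_j\,|P(\rho^j)|^2,\qquad\nu_j=\frac1{2d}\sum_{|m|<d}(\lambda\rho^{-j})^m\in\mathbb R.$$

The first condition holds with the diagonal matrix $Q_1$ that has the entries $\nu_j$ at the outputs and zeros elsewhere. ◀

### 5.2 Minors of networks with large treewidth

We use the following known results.

**(G1) Grid minors.** A graph of treewidth $\omega$ has a $g\times g$ grid minor with $g\ge c\,\omega^{1/10}$ [9]. If it has no $K_h$ minor, one can take $g\ge c_h\omega$ [12].

**(G2) Minors of expanders** [8]. There is an absolute constant $C$ with the following property. A graph with $N$ vertices, degree at most $\Delta$ and edge expansion $\alpha\in(0,1)$ contains as a minor every graph with at most $\frac{N}{C\log N}(\alpha/\Delta)^C$ vertices and edges.

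**(G3) Path-of-sets systems** [7]. There is an absolute constant $C$ with the following property. Let $N,m\ge3$, and let a graph have treewidth $\omega\ge CN(m\log\omega)^C$. Then it contains disjoint vertex sets $S_1,\dots,S_m$, disjoint paths $P_1,\dots,P_N$, and vertices $a_{ij}\in S_i\cap P_j$. For each $i$, any two disjoint subsets of $\{a_{i1},\dots,a_{iN}\}$ of equal cardinality are linked by that many vertex-disjoint paths inside $S_i$. The paths $P_j$ are the concatenated linkages of a strong path-of-sets system.

**(G4) The cut-matching game** [22]. Let $N$ be even. In each round, one player splits $\{1,\dots,N\}$ into two halves, and the other chooses a perfect matching between them. The first player can ensure that, after $O(\log^2N)$ rounds, the multigraph formed by the matchings has edge expansion at least $1/2$.

The next lemma restates the embedding of an expander with congestion two that is used in [6]. Two phases provide the room that this congestion requires.

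▶ **Lemma 14.** *There is an absolute constant $C$ such that, for large $\omega$, the graph $\mathcal N^{(2)}$ contains as a minor every graph with at most $\omega/\log^C\omega$ vertices and edges.*

**Proof.** Apply (G3) to $\mathcal N$, with $m$ a sufficiently large multiple of $\log^2\omega$ and with an even $N\ge\omega/\mathrm{polylog}\,\omega$. Play the game (G4). In round $i$, answer with the matching given by disjoint paths in $S_i$ between the two halves of $\{a_{ij}\}_j$.

In $\mathcal N^{(2)}$, place the paths $P_j$ in the first copy of $\mathcal N$, and all the matching paths in the second. These paths are pairwise disjoint. The two copies of each $a_{ij}$ are adjacent, so the union of the matchings is a minor of $\mathcal N^{(2)}$.

Its underlying simple graph has degree at most $m$ and edge expansion at least $1/(2m)$. The lemma follows from (G2). ◀

### 5.3 Proof of Theorem 3

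For $D\le6$, inequality (1) holds with $\gamma=1$. By decreasing the constants in the table, we may therefore assume that $\omega$ is large, or that $n$ is large in row (b).

In each row, we find a graph $\mathcal F$ with a hidden square of distance $d\ge D$, such that Proposition 7 applies to $\mathcal H$ and $\mathcal F^{(4)}$.

- **Row (a).** Take $\mathcal F$ from Proposition 13. The graph $\mathcal F^{(4)}$ has $O(d\log d)$ vertices and edges. By Lemma 14, it is a minor of $\mathcal N^{(2)}\subset\mathcal N^{(3)}$ for a power of two $d\ge\omega/\mathrm{polylog}\,\omega$.
- **Row (b).** With the same family of graphs, (G2) shows that $\mathcal F^{(4)}$ is a minor of $\mathcal N$ for a power of two $d\ge c_{\alpha,\Delta}\,n/\log^2n$.
- **Rows (c) and (d).** Take $\mathcal F=K_d$, so that $\mathcal F^{(4)}=K_{4d}$. Case (ii) of Proposition 7 applies with $d=\lfloor g/8\rfloor$, where $g$ is given by (G1).

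Consider an $\epsilon$-relaxation for $(\mathcal H,\mathcal V)$ of type $(k,r,q)$. Proposition 7 turns it into a $C\epsilon^{1/4}$-relaxation on $\mathcal F^{(4)}$, with the same $k$ and at most three times the size. Theorem 9 then gives (1) for all $\epsilon$ below a threshold that depends only on $\mathcal H$, $\mathcal V$ and $k$. Every size is at least one, so decreasing $\gamma$ covers the remaining $\epsilon\le1$. ◀

## 6 Conclusion and perspectives

On three-phase networks, and on single-phase networks that are planar or bounded-degree expanders, auxiliary variables cannot remove the dependence of the SDP relaxation on treewidth. They can reduce the order of the blocks by at most a polylogarithmic factor. Once the treewidth exceeds a constant, the same is true of the exponent of $1/\epsilon$ in LP and SOCP approximations.

These bounds concern formulations that are valid on an open set of voltages and accurate in every direction. The bounds on size are asymptotic in $\epsilon$ for a fixed network. They do not limit cuts computed for one objective and one demand, such as those of [26]. They show that some adaptation of this kind is needed to obtain small and highly accurate linear models.

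We have not proved a nearly linear bound for every single-phase network. Proposition 7 and Theorem 9 reduce that question to finding hidden squares of large distance. It also remains open whether the factor $1/(k+2)$ in the exponent of (1) can be removed when $k$ is a small multiple of $D$.

## References

1. P. Aboulker, S. Fiorini, T. Huynh, M. Macchia, and J. Seif. Extension complexity of the correlation polytope. *Oper. Res. Lett.*, 47, 2019.
2. G. Averkov. Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization. *SIAM J. Appl. Algebra Geom.*, 3, 2019.
3. A. Ben-Tal and A. Nemirovski. On polyhedral approximations of the second-order cone. *Math. Oper. Res.*, 26, 2001.
4. D. Bienstock and G. Muñoz. LP formulations for polynomial optimization problems. *SIAM J. Optim.*, 28, 2018.
5. J. Briët, D. Dadush, and S. Pokutta. On the existence of 0/1 polytopes with high semidefinite extension complexity. *Math. Program.*, 153, 2015.
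6. C. Chekuri and J. Chuzhoy. Degree-3 treewidth sparsifiers. In *Proc. SODA*, 2015.
7. C. Chekuri and J. Chuzhoy. Polynomial bounds for the grid-minor theorem. *J. ACM*, 63, 2016.
8. J. Chuzhoy and R. Nimavat. Large minors in expanders. arXiv:1901.09349, 2019.
9. J. Chuzhoy and Z. Tan. Towards tight(er) bounds for the excluded grid theorem. *J. Comb. Theory, Ser. B*, 146, 2021.
10. Y. Colin de Verdière. Multiplicities of eigenvalues and tree-width of graphs. *J. Comb. Theory, Ser. B*, 74, 1998.
11. E. Dall'Anese, H. Zhu, and G. B. Giannakis. Distributed optimal power flow for smart microgrids. *IEEE Trans. Smart Grid*, 4, 2013.
12. E. D. Demaine and M. Hajiaghayi. Linearity of grid minors in treewidth with applications through bidimensionality. *Combinatorica*, 28, 2008.
13. Y. Faenza, G. Muñoz, and S. Pokutta. New limits of treewidth-based tractability in optimization. *Math. Program.*, 191, 2022.
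14. H. Fawzi. On representing the positive semidefinite cone using the second-order cone. *Math. Program.*, 175, 2019.
15. H. Fawzi. On polyhedral approximations of the positive semidefinite cone. *Math. Oper. Res.*, 46, 2021.
16. M. Fukuda, M. Kojima, K. Murota, and K. Nakata. Exploiting sparsity in semidefinite programming via matrix completion I. *SIAM J. Optim.*, 11, 2001.
17. M. Göös, R. Jain, and T. Watson. Extension complexity of independent set polytopes. *SIAM J. Comput.*, 47, 2018.
18. S. Gopinath, H. Hijazi, T. Weisser, H. Nagarajan, M. Yetkin, K. Sundar, and R. Bent. Proving global optimality of ACOPF solutions. *Electric Power Systems Research*, 189, 2020.
19. J. Gouveia, P. A. Parrilo, and R. R. Thomas. Lifts of convex sets and cone factorizations. *Math. Oper. Res.*, 38, 2013.
20. R. Grone, C. R. Johnson, E. M. Sá, and H. Wolkowicz. Positive definite completions of partial Hermitian matrices. *Linear Algebra Appl.*, 58, 1984.
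21. H. Hatami, K. Hosseini, and S. Lovett. Sign rank vs discrepancy. In *Proc. Computational Complexity Conference*, 2020.
22. R. Khandekar, S. Rao, and U. Vazirani. Graph partitioning using single commodity flows. *J. ACM*, 56, 2009.
23. B. Kocuk, S. S. Dey, and X. A. Sun. Strong SOCP relaxations for the optimal power flow problem. *Oper. Res.*, 64, 2016.
24. M. Laurent and A. Varvitsiotis. A new graph parameter related to bounded rank positive semidefinite matrix completions. *Math. Program.*, 145, 2014.
25. J. Löfberg and P. A. Parrilo. From coefficients to samples: a new approach to SOS optimization. In *Proc. IEEE Conference on Decision and Control*, 2004.
26. A. Oustry. AC Optimal Power Flow: a Conic Programming relaxation and an iterative MILP scheme for Global Optimization. *Open J. Math. Optim.*, 3, article no. 6, 2022.
27. A. A. Razborov. On the distributional complexity of disjointness. *Theor. Comput. Sci.*, 106, 1992.
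28. D. Song and P. A. Parrilo. On approximations of the PSD cone by a polynomial number of smaller-sized PSD cones. arXiv:2105.02080, 2021.
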